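# A COMPUTATIONAL PHASE DIAGRAM FOR LEARNING TRUNCATED ISING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a model that is easy to learn from complete data stays easy to learn from truncated data. The learner sees samples from an Ising model of $\ell_1$-width at most $\lambda$, conditioned on an arbitrary survival set $S$ of mass at least $\alpha$, and can test membership in $S$. Without truncation, learning takes polynomial time for every fixed $\lambda$. With truncation, Karatapanis et al. (2025) achieve polynomial dependence on $1/\alpha$ for well-conditioned exponential families, given an oracle that samples from the family. We determine what is possible for Ising models without that oracle. Let $\alpha_c(\lambda)=1-(1+e^{2\lambda})^{-2}$. The truncated distribution can be learned in polynomial time if $\lambda\le1$ or $\alpha>\alpha_c(\lambda)$. If $\lambda>1$ and $\alpha<\alpha_c(\lambda)$ it cannot, under the SXDH assumption of pairing-based cryptography, even when $S$ is a known slab and polynomially many samples identify all parameters. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, the dependence on $1/\alpha$ jumps at $\lambda=1$ from polynomial to at least exponential, for algorithms that output an Ising model and are polynomial in the dimension and the inverse accuracy.

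## 1 INTRODUCTION

In truncated statistics, a draw from a population $p$ is recorded only if it lands in a survival set $S$, so the data follow the conditional law $p^S$. Daskalakis et al. (2018) showed that Gaussians can be learned efficiently from such data when $S$ has constant mass and comes with a membership oracle. Fotakis et al. (2020) treated Boolean product distributions, and Lee et al. (2023) treated log-concave exponential families. Karatapanis et al. (2025) gave one algorithm for all well-conditioned exponential families, with cost polynomial in the inverse survival mass $1/\alpha$.

These results suggest that a known truncation never makes learning much harder. However, the general algorithms assume that one can sample from every candidate model. Many families can be learned from complete data even though they cannot be sampled, and the standard example is the Ising model.

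**Learning truncated Ising models** For $\theta=(J,h)\in\mathbb R^d$, where $d=n(n+1)/2$, let
$$p_\theta(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big)=\exp\langle\theta,T(x)\rangle,\qquad x\in\{\pm1\}^n .$$
The *width* of $\theta$ is $\max_i\big(|h_i|+\sum_{j\ne i}|J_{ij}|\big)$, and $\Theta_\lambda$ is the set of parameters of width at most $\lambda$. Sampling from these models undergoes a computational phase transition. Learning from complete data does not: it takes polynomial time for every fixed width (Klivans & Meka, 2017).

> *Does efficient learning survive a known truncation when no sampler is available? If not, how much of the population must be removed before it fails?*

The answer to the first question is no unless $\mathrm{NP}=\mathrm{RP}$. Under a standard cryptographic assumption, we answer the second exactly.

### 1.1 OUR CONTRIBUTIONS

Following Karatapanis et al. (2025), we ask the learner to match the truncated distribution. This goal makes sense for every survival set.

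**Definition 1.1** (Learner). *A learner for width $\lambda$ and mass $\alpha$ receives $n,\alpha,\epsilon$, samples from $p_{\theta^*}^S$, and a membership oracle for $S$. Whenever $\theta^*\in\Theta_\lambda$ and $p_{\theta^*}(S)\ge\alpha$, it outputs with probability at least $0.9$ a vector $\hat\theta\in\mathbb R^d$, of any width, with $d_{\rm TV}(p_{\theta^*}^S,p_{\hat\theta}^S)\le\epsilon$.*

For fixed $\lambda$, $\mathrm{poly}(n,1/\epsilon)$ samples and $\mathrm{poly}(n,1/\epsilon,1/\alpha)$ queries always suffice (Proposition 3.1). Only the running time is in question. Define
$$\delta=\frac1{1+e^{2\lambda}},\qquad\alpha_c(\lambda)=1-\delta^2 .$$
The SXDH assumption below says that the decisional Diffie–Hellman problem is hard in both source groups of a pairing (Assumption 2.2).

**Theorem 1.2** (Phase diagram). *Let $\lambda>0$ and $\alpha\in(0,1]$.*

*(a) If $\lambda\le1$, there is a learner that runs in time $\mathrm{poly}(n,1/\epsilon,1/\alpha)$.*

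*(b) If $\alpha>\alpha_c(\lambda)$, there is a learner that runs in time $\mathrm{poly}(n,1/\epsilon,1/(\alpha-\alpha_c(\lambda)))$. It also achieves $\|\hat\theta-\theta^*\|_1\le\epsilon$.*

*(c) If $\lambda>1$ and $\alpha<\alpha_c(\lambda)$ are fixed and SXDH holds, there is a constant $\epsilon>0$ for which no learner runs in time $\mathrm{poly}(n)$.*

This classifies every pair $(\lambda,\alpha)$ except the boundary curve $\alpha=\alpha_c(\lambda)$, $\lambda>1$, which we leave open. Very little truncation is needed in (c). Removing $1.5\%$ of the population suffices for every $\lambda>1$, and removing $0.04\%$ suffices for $\lambda=2$.

Part (c) follows from a stronger statement. A *slab* is a set on which one linear function of $x$ is restricted to an interval.

**Theorem 1.3** (A slab can hide an edge). *Assume SXDH, and fix $\lambda>1$ and $\alpha<\alpha_c(\lambda)$. There are constants $J_0,\epsilon_0>0$ and efficiently generated random instances $(\theta^*,S)$, with $\theta^*\in\Theta_\lambda$ and $S$ a slab of mass at least $\alpha$, in which the coupling $J^*_{uv}$ of two designated spins is uniform in $\{0,J_0\}$. Consider algorithms that receive truncated samples, the description of $S$, and all parameters except $J^*_{uv},h^*_u,h^*_v$.*

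1. *No polynomial-time algorithm guesses $J^*_{uv}$ with non-negligible advantage.*
2. *No polynomial-time algorithm outputs, with probability $0.9$, a circuit computing a real function $E$ such that the law proportional to $e^{E}\mathbb 1_S$ is within total variation distance $\epsilon_0$ of $p^S_{\theta^*}$.*
3. *With unlimited time, $\mathrm{poly}(n)$ truncated samples and the description of $S$ suffice to estimate every parameter to within $O(n^{-3})$, with probability $0.9$.*

So the obstacle is computational. It affects structure learning and parameter estimation, and it persists for arbitrary energy-based hypotheses.

The transition at $\lambda=1$ can also be established without cryptography.

**Theorem 1.4** (Exponential dependence on $1/\alpha$). *For every $\lambda>1$ there is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no learner for width $\lambda$ runs in time $\mathrm{poly}(n,1/\epsilon)\cdot2^{c/\alpha}$ for all $\alpha$ and $\epsilon$.*

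The hard instances have $\alpha=\Theta(1/\log n)$ and $\epsilon=n^{-12}$, and $S$ is an explicit set that depends on $O(\log^2n)$ spins. On bounded-degree graphs, the same jump occurs at the tree uniqueness threshold.

**Corollary 1.5** (Bounded degree). *Fix $\Delta\ge3$ and $\beta>0$. In Definition 1.1, replace $\Theta_\lambda$ by the models with $|J_{ij}|\le\beta$ and $|h_i|\le1$ on a given graph of maximum degree $\Delta$. If $(\Delta-1)\tanh\beta<1$, there is a learner with time $\mathrm{poly}(n,1/\epsilon,1/\alpha)$. If $(\Delta-1)\tanh\beta>1$ and $\mathrm{NP}\ne\mathrm{RP}$, then for some $c>0$ there is none with time $\mathrm{poly}(n,1/\epsilon)\,2^{c/\alpha}$.*

### 1.2 OUR TECHNICAL CONTRIBUTION

Algorithms for complete data avoid the partition function by comparing configurations that differ in a few spins. Our main point is that truncation can remove every local comparison involving a parameter, while that parameter still affects the data.

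**The critical mass.** Fix all spins except $u$ and $v$. Each of the four remaining configurations has conditional probability at least $\delta^2$, and if all four survive they reveal $J_{uv}$. Damaging every such square therefore costs mass at least $\delta^2$. This gives Theorem 1.2(b).

**Hiding an edge.** With slightly more than $\delta^2$ to spend, we keep the corner $x_u=x_v=1$ only when the rest of the model is in a certain rare phase. We keep the other three corners only when it is not. The data then show the product of $e^{4J_{uv}}$ and the relative weight of the rare phase. We encode in that phase the solutions of a system of pairing equations whose *number* of solutions stays hidden, even from an observer who sees uniformly random solutions.

**Making an unseen phase matter.** For Theorem 1.4, we truncate so that a quadratic statistic $f$ vanishes on every sample that the learner is likely to see. The model also has a phase encoding a satisfying assignment, in which $f$ is large and its sign equals one bit of the assignment. The true coefficient of $f$ suppresses this phase. An accurate learner must suppress it too, and we prove that the coefficient of $f$ is its only means of doing so. The sign of that coefficient reveals the bit.

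Both reductions must produce samples from a low-temperature model. We use an embedding of circuits that comes with a sampler of exponentially small error.

### 1.3 RELATED WORK

Efficient learning of untruncated Ising models at all temperatures is due to Bresler (2015), Vuffray et al. (2016) and Klivans & Meka (2017). Hardness is known when some spins are hidden (Bogdanov et al., 2008), or when only the mean sufficient statistics are available (Bresler et al., 2014; Montanari, 2015). Our learner sees whole configurations.

When the survival set is unknown, there are algorithms (Kontonis et al., 2019; Lee et al., 2024) and statistical query lower bounds (Diakonikolas et al., 2024). Those lower bounds concern Gaussians and disappear once a membership oracle is provided. Chauhan & Panageas (2025) estimate the temperature of an Ising model from one sample under local hard constraints. We know of no earlier result in which a known survival set of constant mass makes an efficiently learnable family computationally hard.

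Several of our tools come from earlier work. Simulating a spin by the phase of a gadget follows Sly (2010). Cliques joined by weak matchings are the construction of Galanis et al. (2024), and Corollary 1.5 uses the gadget of Cai et al. (2016). Section 4.2 uses the commitments and witness-indistinguishable proofs of Groth & Sahai (2008). Section 3.2 combines the pseudo-likelihood of Besag (1975) with the idea, from Fotakis et al. (2020), of using samples whose neighbors survive.

#### 1.3.1 COMPARISON TO THE CLOSEST WORK

**Karatapanis et al. (2025):** They reduce truncated learning to sampling. Proposition 3.1 is a version of that reduction, and it rests on the same identity as their Observation 3.8. We include a short proof for completeness. Our lower bounds show that the sample oracle cannot be dropped, even for a family that needs no sampler when the data are complete.

**Risteski & Vuong (2026):** They prove that *generating new samples* from an Ising model is cryptographically hard just beyond the spectral threshold, even given samples and the parameters. Their models have bounded width, so the parameters remain easy to learn. Our learner never has to generate a sample. Its task is easy without truncation at every fixed width, and the hardness has a second threshold in the survival mass.

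## 2 PRELIMINARIES

Real numbers are computed to polynomially many bits, and we ignore the exponentially small rounding errors. The set $\Theta_\lambda$ is convex and has diameter at most $2\lambda\sqrt n$. Projection onto it is a convex quadratic program of polynomial size. For $\theta\in\Theta_\lambda$, flipping one spin changes $p_\theta$ by a factor of at most $e^{2\lambda}$. Hence $p_\theta(x_i\mid x_{-i})\ge\delta$. Averaging gives $p_\theta(x_j\mid x_{-ij})\ge\delta$, so
$$p_\theta(x_i,x_j\mid x_{-ij})\ge\delta^2.\tag{1}$$

**Fact 2.1** (Projected gradient descent; Zinkevich, 2003). *Let $\Theta$ be closed and convex with diameter at most $D$. Let $\theta_1\in\Theta$, and let $\theta_{t+1}$ be the projection of $\theta_t-\frac{D}{G\sqrt N}v_t$ onto $\Theta$, where $\|v_t\|_2\le G$. Then $\frac1N\sum_{t\le N}\langle v_t,\theta_t-\theta^*\rangle\le DG/\sqrt N$ for every $\theta^*\in\Theta$.*

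**Assumption 2.2** (SXDH). *There is a randomized polynomial-time algorithm that, given a security parameter, generates groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of exponentially large prime order $\mathsf p$, generators $\mathsf g_1,\mathsf g_2$, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings, and all operations are efficient. For each $i\in\{1,2\}$ and uniform $a,s,t\in\mathbb F_{\mathsf p}$, the triples $(a\mathsf g_i,s\mathsf g_i,as\mathsf g_i)$ and $(a\mathsf g_i,s\mathsf g_i,t\mathsf g_i)$ are indistinguishable in polynomial time, given the description of the groups.*

### 2.1 TRUNCATED STATISTICS

Write $q=p^S_{\theta^*}$. The losses
$$\mathcal L(\theta)=-\mathbf E_q\log p_\theta,\qquad\mathcal L_S(\theta)=-\mathbf E_q\log p_\theta^S=\mathcal L(\theta)+\log p_\theta(S)$$
are convex. Their gradients are $\mathbf E_{p_\theta}T-\mathbf E_qT$ and $\mathbf E_{p_\theta^S}T-\mathbf E_qT$. Moreover, $\mathcal L_S(\theta)-\mathcal L_S(\theta^*)=\mathrm{KL}(q\|p^S_\theta)$.

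**Lemma 2.3** (From total variation to pointwise accuracy). *Let $\lambda$ be fixed and $\theta^*\in\Theta_\lambda$. Let $\hat q$ be a distribution with support $S$ and $d_{\rm TV}(q,\hat q)\le\epsilon$, and put $g=\log(\hat q/q)$ on $S$.*

1. *For $\eta\in(0,1]$, we have $q(|g|>\eta)\le4\epsilon/\eta$.*
2. *Call $x\in S$ accurate if $|g|\le n^{-5}$ at every point of $S$ within Hamming distance $6$ of $x$. If $\epsilon=n^{-12}$, the accurate points have $q$-mass $1-o(1)$.*

*Proof.* If $|g|>\eta$ then $|\hat q/q-1|\ge\eta/2$, while $\mathbf E_q|\hat q/q-1|\le2\epsilon$. Markov's inequality gives the first claim. A point of $S$ has at most $(n+1)^6$ points of $S$ within distance $6$, and each is at most $e^{12\lambda}$ times as likely. So the points that are not accurate have mass at most $4e^{12\lambda}(n+1)^6n^{-7}$. $\square$

When $\hat q=p^S_{\hat\theta}$, we regard $g$ as the multilinear polynomial $\langle\hat\theta-\theta^*,T(x)\rangle+\text{const}$ on the whole cube. We write $g_\emptyset,g_i,g_{ij}$ for its coefficients.

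## 3 LEARNING TRUNCATED ISING MODELS

### 3.1 THE PROOF OF THEOREM 1.2(a)

**Proposition 3.1** (A sampler suffices). *Let $\Theta\subseteq\Theta_\lambda$ be closed and convex, with efficient projection, and let $\theta^*\in\Theta$. Given a sampler for every $p_\theta$ with $\theta\in\Theta$, one can find $\hat\theta$ with $d_{\rm TV}(q,p^S_{\hat\theta})\le\epsilon$ with probability $0.95$. This takes $O(1+\lambda^2n^3/\epsilon^4)$ samples from $q$ and time $\mathrm{poly}(n,\lambda,1/\epsilon,1/\alpha)$.*

*Proof.* Let $\gamma=\epsilon^2/20$ and $R=\lceil\alpha^{-1}\log(1/(\alpha\gamma))\rceil$. At the current point $\theta$, draw $R$ samples from $p_\theta$, and let $z$ be the first that lies in $S$. If there is none, let $z$ be a fresh sample from $p_\theta$. Draw $x\sim q$ and apply Fact 2.1 with $v=T(z)-T(x)$, so that $G=2\sqrt d$.

With $\pi=(1-p_\theta(S))^R$, we have $\mathbf E[v\mid\theta]=(1-\pi)\nabla\mathcal L_S(\theta)+\pi\nabla\mathcal L(\theta)$. By convexity of both losses,
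$$\langle\mathbf E[v\mid\theta],\theta-\theta^*\rangle\ge\mathrm{KL}(q\|p_\theta^S)+\pi\log\frac{p_{\theta^*}(S)}{p_\theta(S)} .$$
The last term is nonnegative if $p_\theta(S)\le p_{\theta^*}(S)$. Otherwise it is at least $-e^{-\alpha R}\log(1/\alpha)\ge-\gamma$.

After $N=\lceil16\lambda^2nd/\gamma^2\rceil$ steps, the average iterate $\hat\theta$ therefore satisfies $\mathbf E\,\mathrm{KL}(q\|p^S_{\hat\theta})\le2\gamma$. With probability $0.95$ the divergence is at most $2\epsilon^2$, and Pinsker's inequality finishes the proof. $\square$

It remains to sample when $\lambda\le1$. Put $\theta'=(1-1/n)\theta$. Under $p_{\theta'}$, flipping spin $j$ changes the conditional law of spin $i$ by at most $|J'_{ij}|$ in total variation, and $\sum_i|J'_{ij}|\le1-1/n$. By path coupling (Bubley & Dyer, 1997), Glauber dynamics is within $\zeta$ of $p_{\theta'}$ after $O(n^2\log(n/\zeta))$ steps. Accepting its output with probability $\exp(\langle\theta,T(x)\rangle/n-1)\in[e^{-2},1]$ gives a sample within $O(\zeta)$ of $p_\theta$. Choose $\zeta$ so that these errors sum to at most $0.05$ over the whole run. $\square$

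### 3.2 THE PROOF OF THEOREM 1.2(b)

We may assume $n\ge2$, by adding an independent uniform spin if necessary. Let $\rho=\alpha-\alpha_c(\lambda)$. Since $\rho\le\delta^2$, we have $\lambda\le\log(1/\rho)$.

Let $E_{ij}$ be the event that all four points obtained from $x$ by resetting $(x_i,x_j)$ lie in $S$. It depends only on $x_{-ij}$, and four queries decide it. By (1), $1-\alpha\ge\delta^2p_{\theta^*}(E_{ij}^c)$. Hence
$$q(E_{ij})\ge p_{\theta^*}(E_{ij})\ge\rho/\delta^2 .$$
On $E_{ij}$, the conditional law of $(x_i,x_j)$ given $x_{-ij}$ is the same under $q$ and $p_{\theta^*}$.

Consider the convex function
$$F(\theta)=-\sum_{i<j}\mathbf E_q\big[\mathbb 1_{E_{ij}}\log p_\theta(x_i,x_j\mid x_{-ij})\big].$$
One sample gives an unbiased estimate of $\nabla F$ of norm at most $n^2\sqrt d$. By Fact 2.1 and Markov's inequality, in time $\mathrm{poly}(n,\lambda,1/\gamma)$ we find $\hat\theta\in\Theta_\lambda$ with $F(\hat\theta)-F(\theta^*)\le\gamma$, with probability $0.9$.

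Each pair contributes to this difference an expected KL divergence between conditional laws. These laws belong to the exponential family with statistics $(x_i,x_j,x_ix_j)$, which are orthonormal under the uniform law. By (1), along the segment from $\theta^*$ to $\hat\theta$ the conditional laws are at least $4\delta^2$ times the uniform law. So the covariance of the statistics is at least $4\delta^2I$. Writing $\vartheta=\hat\theta-\theta^*$, Taylor's theorem gives, for all $i\ne j$,
$$\gamma\ge2\rho\;\mathbf E_q\Big[\vartheta_{ij}^2+\Big(\vartheta_i+\sum_{l\ne i,j}\vartheta_{il}x_l\Big)^2\,\Big|\,E_{ij}\Big].$$
With $\zeta=\sqrt{\gamma/(2\rho)}$, we get first $|\vartheta_{ij}|\le\zeta$ for all pairs, and then $|\vartheta_i|\le n\zeta$. Thus $\|\vartheta\|_1\le2n^2\zeta$. Since $p^S_{\hat\theta}\ge e^{-2\|\vartheta\|_1}q$ pointwise, the total variation error is at most $2\|\vartheta\|_1$. Take $\gamma=\rho\epsilon^2/(8n^4)$. $\square$

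## 4 HARDNESS OF LEARNING TRUNCATED ISING MODELS

Fix a rational $\beta\in(1,\lambda)$. Throughout this section the instance size is sufficiently large.

**Roadmap to the Proofs:**

1. **Embedding:** Lemma 4.2 turns a circuit into a model of width $\beta+o(1)$, and turns uniformly random accepted inputs into samples from that model.
2. **Hidden counts:** Lemma 4.3 gives equations whose random solutions do not reveal how many solutions there are.
3. **Truncation:** Section 4.3 uses a slab to offset the hidden count against one coupling. Section 4.4, which does not use Lemma 4.3, truncates on a quadratic statistic.

### 4.1 EMBEDDING A CIRCUIT

Let $\nu(x)\propto\exp\big(\frac\beta{2t}(\sum_ix_i)^2\big)$ be the Curie–Weiss model on $t=\ell^2$ spins. Call its first $\ell$ spins *terminals*. The model has width less than $\beta$ and is invariant under negation. It can be sampled efficiently by first drawing $\sum_ix_i$. The next lemma is proved in Appendix A.1.

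**Lemma 4.1** (Two phases). *There are constants $\mu\in(0,1)$ and $C$, depending only on $\beta$, such that the law of the terminals is pointwise at most $C(Q_++Q_-)$. Here $Q_\pm$ is the law of independent signs of mean $\pm\mu$.*

Take a circuit of fan-in-two AND gates and NOT gates with $m$ wires, counting the inputs. Let $W\subseteq\{\pm1\}^m$ be the set of wire assignments of its accepting computations, and assume $W\ne\emptyset$.

In $0/1$ variables, assign the penalty $z_1z_2-2z_1z_3-2z_2z_3+3z_3$ to a gate $z_3=z_1\wedge z_2$. Assign $(z_1+z_2-1)^2$ to a gate $z_2=\neg z_1$, and $1-z$ to the output wire. The total penalty $\Phi(y)$ is zero on $W$ and at least $1$ elsewhere. In $\pm1$ variables, write
$$-3m\,\Phi(y)=K_\emptyset+\sum_aK_ay_a+\sum_{a<a'}K_{aa'}y_ay_{a'},\qquad\|K\|_1\le24m^2 .$$

Let $k=2m^9+1$ and $\ell=(m+1)k$, and take one copy of $\nu$ for each wire. Split the terminals of copy $a$ into groups $(x_{a,a',j})_{j\le k}$, one for each $a'\in[m]$, and one *spare* group. Define
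$$O_a=\frac1{\mu k}\sum_jx_{a,a,j},\qquad O_{aa'}=\frac1{\mu^2k}\sum_jx_{a,a',j}\,x_{a',a,j},\qquad Y_a=\operatorname{sign}O_a,$$
$$H=K_\emptyset+\sum_aK_aO_a+\sum_{a<a'}K_{aa'}O_{aa'},\qquad P\propto e^H\nu^{\otimes m}.$$
Then $P$ is an Ising model on $\mathrm{poly}(m)$ spins. Each spin occurs in at most one monomial of $H$, with coefficient $O(m^2/k)$. So $P$ has width at most $\beta+o(1)$.

Let $\mathcal G$ be the event that $|O_a-Y_a|\le\xi$ and $|O_{aa'}-Y_aY_{a'}|\le\xi$ for all $a\ne a'$, where $\xi=1/(24m^3)$. Put
$$w=\mathbb 1_{\mathcal G}\,e^H,\qquad R_y=\nu^{\otimes m}(\,\cdot\mid Y=y),\qquad R=\frac1{|W|}\sum_{y\in W}R_y .$$
The weight $w$ is efficiently computable. To sample $R_y$, sample each copy from $\nu$ and negate it if $Y_a\ne y_a$.

**Lemma 4.2** (Embedding).

1. *For $y\in W$, under $R_y$ we have $w\le e^{1/m}$ always, and $w\ge e^{-1/m}$ with probability at least $1-2^{-m}$.*
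2. *The law $\tilde P\propto wR$ satisfies $d_{\rm TV}(P,\tilde P)\le2^{-m}$.*
3. *Let $M\le m$. Under $R_y$ the copies are independent, and the law of $M$ spare terminals of copy $a$ is pointwise at most $4C\,Q_{y_a}$.*

*Proof.* The terminals of copies $a\ne a'$ have law at most $C^2\sum_{s,s'}Q_s\otimes Q_{s'}$. Under $Q_s\otimes Q_{s'}$, Hoeffding's inequality puts $O_a,O_{a'},O_{aa'}$ within $\xi$ of $s,s',ss'$, except with probability $6e^{-\mu^4\xi^2k/2}$. Hence $\nu^{\otimes m}(\mathcal G^c)=e^{-\Omega(m^3)}$. By symmetry, $Y$ is uniform under $\nu^{\otimes m}$. On $\mathcal G$ we have $|H+3m\Phi(Y)|\le1/m$. This proves the first claim.

For the second, note that $\tilde P$ is $P$ conditioned on $\mathcal G\cap\{Y\in W\}$. Consider the contributions to $\mathbf E_{\nu^{\otimes m}}e^H$.

- The event $\mathcal G\cap\{Y\in W\}$ contributes at least $2^{-m-1}$.
- The event $\mathcal G\cap\{Y\notin W\}$ contributes at most $2e^{-3m}$.
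- The event $\mathcal G^c$ contributes $e^{-\Omega(m^3)}$, because $|H|\le24m^2/\mu^2$.

The last two together are less than $2^{-m}$ times the first.

For the third claim, let $\sigma$ be an assignment to the $M$ terminals. Under $\nu$, the probability that they equal $\sigma$ and $Y_a=1$ is at most $C\big(Q_+(\sigma)+e^{-\mu^2k/2}Q_-(\sigma)\big)$. This is at most $2CQ_+(\sigma)$, since $Q_-(\sigma)/Q_+(\sigma)\le\big(\frac{1+\mu}{1-\mu}\big)^M$. Divide by $\nu(Y_a=1)=1/2$. The case $Y_a=-1$ is symmetric. $\square$

The first two claims imply $d_{\rm TV}(P,R)=o(1)$. They also imply that every function $\varphi\ge0$ satisfies
$$\tfrac12\mathbf E_R\varphi-2^{1-m}\|\varphi\|_\infty\le\mathbf E_P\varphi\le2\,\mathbf E_R\varphi+2^{-m}\|\varphi\|_\infty.\tag{2}$$

### 4.2 HIDING THE NUMBER OF SOLUTIONS

**Lemma 4.3** (Hidden counts). *Assume SXDH and fix an integer $r\ge2$. For $b\in\{0,1\}$ one can efficiently generate a key that defines an efficiently recognizable set of exactly $(r-b)\,\mathsf p^{4r+2}$ strings, called solutions. No polynomial-time algorithm that receives the key and independent uniform solutions distinguishes $b=0$ from $b=1$ with non-negligible advantage.*

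*Proof.* **The equations.** Write the groups additively. For $X\in\mathbb G_1^2$ and $Z\in\mathbb G_2^2$, let $X\otimes Z$ be the $2\times2$ matrix of pairings of their coordinates.

Let $U\in\mathbb G_1^2$ and $V\in\mathbb G_2^2$ have first coordinates $\mathsf g_1$ and $\mathsf g_2$, and uniform second coordinates. Choose $A\in\mathbb G_1^2\setminus\operatorname{span}U$ and $B\in\mathbb G_2^2\setminus\operatorname{span}V$ uniformly. Put $B'=bB+\sigma_0V$ with $\sigma_0$ uniform in $\mathbb F_{\mathsf p}$. The key consists of the groups and $(U,V,A,B,B')$.

A solution consists of vectors $X_1,\dots,X_r\in\mathbb G_1^2$ and $Z_1,\dots,Z_r\in\mathbb G_2^2$, together with a certificate for each of the $2r+2$ pairs
$$(X_i,Z_i)\ \text{ and }\ (X_i-A,\,Z_i-B)\quad(i\le r),\qquad\Big(\sum_iX_i-A,\;B\Big),\qquad(X_1,B').$$
A *certificate* for $(X,Z)$ is a pair $(\Pi,\Psi)\in\mathbb G_2^2\times\mathbb G_1^2$ with
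$$X\otimes Z=U\otimes\Pi+\Psi\otimes V .$$

**Counting.** Extend $U$ and $V$ to bases. In these bases, the image of the linear map $(\Pi,\Psi)\mapsto U\otimes\Pi+\Psi\otimes V$ consists of the matrices whose $(2,2)$ entry is zero. Its kernel is $\{(tV,-tU):t\in\mathbb F_{\mathsf p}\}$. So $(X,Z)$ has exactly $\mathsf p$ certificates if $X\in\operatorname{span}U$ or $Z\in\operatorname{span}V$, and has none otherwise.

Write $X_i=c_iA+\rho_iU$ and $Z_i=c'_iB+\sigma_iV$. All the certificates exist exactly when
$$c_ic_i'=0,\qquad(c_i-1)(c_i'-1)=0,\qquad\sum_ic_i=1,\qquad bc_1=0 .$$
The first two conditions say that $c_i\in\{0,1\}$ and $c_i'=1-c_i$. Since $\mathsf p>r$, the third says that $c_j=1$ for exactly one index $j$. The fourth excludes $j=1$ when $b=1$. The number of solutions is therefore $(r-b)\cdot\mathsf p^{2r}\cdot\mathsf p^{2r+2}$.

**Sampling.** Given the key, $b$ and $\sigma_0$, choose an allowed index $j$ and all $\rho_i,\sigma_i$ uniformly, and form $X_i,Z_i$ as above. For each listed pair $(X,Z)$, we then know either a scalar $\rho$ with $X=\rho U$ or a scalar $\sigma$ with $Z=\sigma V$. For the last pair this holds because either $c_1=0$, or $b=0$ and $B'=\sigma_0V$.

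Use the certificate $(\rho Z+tV,\,-tU)$ in the first case and $(tV,\,\sigma X-tU)$ in the second, with a fresh uniform $t$ each time. This produces a uniform solution, and it uses only group operations on $U,V,A,B$.

**Indistinguishability.** Replace $A$ by a uniform element of $\operatorname{span}U$, and then $B$ by a uniform element of $\operatorname{span}V$, running the same procedures. For either value of $b$, SXDH implies that each replacement is undetectable. The original conditioning on lying outside the span costs only $O(1/\mathsf p)$.

After both replacements, $B'$ is uniform in $\operatorname{span}V$ given the rest of the key. In each sample, the $X_i$ and $Z_i$ are independent and uniform in $\operatorname{span}U$ and $\operatorname{span}V$, whatever $j$ is. Each certificate is independently uniform among the $\mathsf p$ certificates of its pair. So the joint law of the key and the samples no longer depends on $b$. $\square$

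### 4.3 THE PROOF OF THEOREM 1.3

Decrease $\lambda$ slightly, if necessary, so that it is rational and the hypotheses still hold. Since $\alpha<1-\delta^2$, we can fix $r\ge2$ with
$$1-\frac r{r-1}\,\delta^2-\frac1r>\alpha.\tag{3}$$

**The instance.** Choose $b$ uniformly and generate a key from Lemma 4.3. Build a circuit whose input is a flag $y_1$ and a string, with unique encodings and checked padding. It accepts if $y_1=+1$ and the string is a solution, or if $y_1=-1$ and the string is an integer in $[1,r^2\mathsf p^{4r+2}]$. We may assume that $m$ is at least the security parameter. Splitting $W$ by the flag gives
$$|W_+|=(r-b)\,\mathsf p^{4r+2},\qquad|W_-|=r^2\mathsf p^{4r+2}.$$

Let $P$ be the model of Section 4.1 for this circuit. Add two spins $u,v$, independent of the others, with law
$$\pi_b(x_u,x_v)\propto\exp\big(-\lambda(x_u+x_v)+\tau_b\,\chi\big),\qquad\chi=\frac{(1+x_u)(1+x_v)}4,\qquad\tau_b=\log\frac r{r-b}.$$
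Set $p_{\theta^*}=P\otimes\pi_b$. Then $J^*_{uv}=\tau_b/4$ and $h^*_u=h^*_v=-\lambda+\tau_b/4$. Both new spins have width exactly $\lambda$, so $\theta^*\in\Theta_\lambda$. We take $J_0=\tau_1/4$.

The survival set is the slab
$$S=\{x:\ |x_u+x_v-1-2O_1(x)|\le2\}.$$
If $O_1=1$, the expression inside the absolute value equals $-1$ when $\chi=1$, and $-3$ or $-5$ otherwise. If $O_1=-1$, it equals $3$ when $\chi=1$, and $\pm1$ otherwise. Hence, whenever $|O_1-Y_1|<1/2$,
$$x\in S\iff\chi=\mathbb 1\{Y_1=+1\}.\tag{4}$$
We have $\pi_b(\chi=1)\le\delta^2e^{\tau_b}$, $P(Y_1=+1)\le1/r+o(1)$ and $P(\mathcal G)=1-o(1)$. By (3) and (4), $p_{\theta^*}(S)\ge\alpha$.

**Simulating the data without knowing $b$.** Let $\omega=\delta^2/(1-\delta^2)$, so that the odds of $\chi=1$ under $\pi_b$ are $\omega e^{\tau_b}$. Given the key and uniform solutions, repeat the following steps until a sample is accepted.

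1. Choose the flag $+1$ or $-1$ with odds $\omega/r$ to $1$.
2. If it is $+1$, use a fresh solution to form $y\in W_+$, and set $x_u=x_v=1$. If it is $-1$, draw $y\in W_-$ uniformly, and draw $(x_u,x_v)$ from $\pi_0(\cdot\mid\chi=0)$, which equals $\pi_b(\cdot\mid\chi=0)$.
3. Draw the other spins from $R_y$, and accept with probability $w/2$.

A given element of $W_+$ and a given element of $W_-$ are proposed with probabilities in the ratio
$$\frac\omega r\cdot\frac{|W_-|}{|W_+|}=\frac{\omega r}{r-b}=\omega e^{\tau_b}.$$
By (4), the output therefore has law exactly $(\tilde P\otimes\pi_b)^S$. By Lemma 4.2, this is within $O(2^{-m})$ of $q$, and each round accepts with probability $1/2-o(1)$. It also follows that $q(\chi=1)$ and $q(\chi=0)$ are bounded below by positive constants.

**Item 1.** The set $S$ and the parameters of $P$ are computed from the key. Polynomially many samples can be simulated with negligible total error. An algorithm that guesses $J^*_{uv}$ would thus contradict Lemma 4.3.

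**Item 2.** Suppose that $\hat q\propto e^E\mathbb 1_S$ is within $\epsilon_0$ of $q$. Let $E_0$ be the unnormalized log-density of $P\otimes\pi_0$, which we can compute. On $S$,
$$E-E_0=\tau_b\,\chi+\log(\hat q/q)+\text{const}.$$
Draw fresh samples $x^+\sim q(\cdot\mid\chi=1)$ and $x^-\sim q(\cdot\mid\chi=0)$. If $\epsilon_0$ is a small enough constant, Lemma 2.3 shows that with probability $0.99$ both satisfy $|\log(\hat q/q)|\le\tau_1/5$. In that case $(E-E_0)(x^+)-(E-E_0)(x^-)$ is within $2\tau_1/5$ of $\tau_b$, and so determines $b$. This contradicts Item 1.

**Item 3.** Proposition 3.1, with sampling by exhaustive enumeration, uses $\mathrm{poly}(n)$ samples and finds $\hat\theta$ with $d_{\rm TV}(q,p^S_{\hat\theta})\le n^{-12}$. Let $g$ be the polynomial of Section 2.1, and put $\eta=n^{-5}$. By Lemma 2.3 there are accurate points $x^+,x^-\in\mathcal G$ with $\chi=1$ and $\chi=0$, respectively.

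Starting from $x^-$, we may reset any two spins outside $\{u,v\}$ and give $(x_u,x_v)$ any of the three patterns with $\chi=0$. By (4), the result stays in $S$, so $|g|\le\eta$ there. Taking second differences gives $|g_{ij}|\le\eta$ for every pair other than $\{u,v\}$. For the pair $\{u,j\}$ we hold $x_v=-1$, and symmetrically for $\{v,j\}$. First differences then give $|g_j|\le n\eta$ for $j\notin\{u,v\}$.

Thus $g$ is uniformly within $O(n^2\eta)$ of $g_\emptyset+g_ux_u+g_vx_v+g_{uv}x_ux_v$. This function is $O(n^2\eta)$ at three patterns by the above, and at the fourth by evaluation at $x^+$. Its coefficients are therefore $O(n^{-3})$ as well. $\square$

Theorem 1.2(c) is Item 2 applied with $E=\langle\hat\theta,T\rangle$.

### 4.4 THE PROOF OF THEOREM 1.4

The next lemma limits what an accurate learner can do. It is proved in Appendix A.2. For an edge $e=\{i,j\}$, write $x_e=x_ix_j$.

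**Lemma 4.4** (Rigidity). *Let $\mathcal M$ be a matching of $2M\ge8$ edges on $[n]$, let $f=\sum_{e\in\mathcal M}x_e$, and let $x^\circ$ be a zero of $f$. Let $g$ be multilinear of degree at most two, with $|g|\le\eta$ at every zero of $f$ within distance $6$ of $x^\circ$. Then, for each $e_0\in\mathcal M$, we have $|g-g_{e_0}f|=O(n^4\eta)$ on the whole cube.*

Suppose that a learner runs in time $(n/\epsilon)^\kappa2^{c/\alpha}$, where $\kappa\ge1$ and $c$ is chosen below. By Valiant & Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ follows if we can find the satisfying assignment of any formula that has exactly one. It suffices to find the value $s\in\{\pm1\}$ of a given variable with probability $0.8$.

**The instance.** Build a circuit that accepts the satisfying assignment and one fixed dummy input, distinguished by a flag. Then $W=\{y^0,y^1\}$, where $y^0$ comes from the dummy input and is known. Add gates so that four distinct wires $(y_1,y_2,y_3,y_4)$ equal $(1,1,1,-1)$ in $y^0$ and $(1,s,1,s)$ in $y^1$. These gates read the flag and the given variable, so building them does not require knowing $s$.

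Let $P$ be the model of Section 4.1, on $n$ spins, and write $R_0=R_{y^0}$ and $R_1=R_{y^1}$. Put
$$M=\big\lceil(39\kappa\mu^{-2}\log n)^2\big\rceil\le m .$$
Let $z_{a,1},\dots,z_{a,M}$ be the first $M$ spare terminals of copy $a$. Define
$$f=\sum_{j\le M}z_{1,j}z_{2,j}+\sum_{j\le M}z_{3,j}z_{4,j},\qquad S=\{f=0\}\cup\{|f|\ge\mu^2M\},$$
$$\tau=-s/\sqrt M,\qquad p_{\theta^*}\propto e^{\tau f}P .$$
The width is at most $\beta+o(1)\le\lambda$.

**The survival mass.** In the estimates below, implied constants depend only on $\lambda$. Under the product laws of Lemma 4.2(3), $f$ is a sum of $2M$ independent signs. Its mean is $0$ for $y^0$ and $2s\mu^2M$ for $y^1$. Hoeffding's lemma and inequality give
$$\begin{aligned}\mathbf E_{R_0}e^{\tau f}&=O(1),&R_0(|f|\ge\mu^2M)&=e^{-\Omega(M)},\\ \mathbf E_{R_1}e^{\tau f}&=O\big(e^{-2\mu^2\sqrt M}\big),\qquad&R_1(sf<\mu^2M)&=e^{-\Omega(M)}.\end{aligned}\tag{5}$$
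Under $R_0$, the integers $\sum_jz_{1,j}z_{2,j}$ and $-\sum_jz_{3,j}z_{4,j}$ are independent and identically distributed. By the same domination, each lies in a fixed interval of length $O(\sqrt M)$ with probability at least $1/2$. By Cauchy–Schwarz, they coincide with probability $\Omega(1/\sqrt M)$. So $R_0(f=0)=\Omega(1/\sqrt M)$.

Since $e^{\tau f}\le e^{2\sqrt M}=\mathrm{poly}(m)$, inequality (2) transfers these bounds to $P$:
$$\mathbf E_Pe^{\tau f}=O(1),\qquad P(f=0)=\Omega(1/\sqrt M),\qquad\mathbf E_P\big[e^{\tau f}\mathbb 1\{|f|\ge\mu^2M\}\big]=O\big(e^{-2\mu^2\sqrt M}\big).\tag{6}$$
Hence $p_{\theta^*}(S)\ge\alpha:=c_1/\sqrt M$ for a constant $c_1=c_1(\lambda)>0$. We take $c=c_1\mu^2/3$, which does not depend on $\kappa$.

**Simulating the data without knowing $s$.** Draw from $R_0$ repeatedly, accepting with probability $\mathbb 1\{f=0\}\,w/2$. This takes expected polynomial time. By Lemma 4.2 and the last bound in (5), the output is within $e^{-\Omega(M)}$ of $P(\cdot\mid f=0)$. By (6), that law is within $O(\sqrt M e^{-2\mu^2\sqrt M})$ of $q$. The error per sample is thus at most $e^{-\mu^2\sqrt M}$.

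Run the learner with $\epsilon=n^{-12}$, stopping it if it exceeds its time bound. That bound is
$$n^{13\kappa}\,2^{c/\alpha}\le e^{2\mu^2\sqrt M/3}=\mathrm{poly}(n),$$
so the total simulation error is $o(1)$. With probability $0.9-o(1)$, we obtain $\hat\theta$ with $d_{\rm TV}(q,p^S_{\hat\theta})\le n^{-12}$.

**Reading off $s$.** Since $q(f=0)=1-o(1)$, Lemma 2.3 supplies an accurate zero of $f$. All zeros of $f$ lie in $S$, so Lemma 4.4 applies with $\eta=n^{-5}$. Let $\hat\tau$ be the learner's coupling on a fixed edge $e_0$ of $f$. The true coupling on that edge is $\tau$, so $g_{e_0}=\hat\tau-\tau$. Hence
$$p_{\hat\theta}\propto e^{\hat\tau f+o(1)}P\quad\text{uniformly on the cube}.$$
If $s\hat\tau\ge0$, then (5) and $d_{\rm TV}(P,R)=o(1)$ give
$$\frac{p_{\hat\theta}(sf\ge\mu^2M)}{p_{\hat\theta}(f=0)}\ge(1-o(1))\,P(sf\ge\mu^2M)\ge\frac12-o(1).$$
Both events lie in $S$, so this contradicts $p^S_{\hat\theta}(f=0)=1-o(1)$. Therefore $s=-\operatorname{sign}\hat\tau$. $\square$

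## A OMITTED PROOFS

### A.1 THE PROOF OF LEMMA 4.1

The identity $e^{\beta s^2/(2t)}\propto\int e^{zs-tz^2/(2\beta)}\,dz$ writes $\nu$ as a mixture. First draw $z$ with density proportional to $e^{-t\psi(z)}$, where
$$\psi(z)=\frac{z^2}{2\beta}-\log\cosh z .$$
Then draw independent spins of mean $\tanh z$.

The function $\psi$ is even. Since $\beta>1$, its unique minimizer on $[0,\infty)$ is the positive root $z_*$ of $z=\beta\tanh z$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $\psi''(z_*)>0$. Also $\psi''\le1$, and $\psi$ grows quadratically. So for some $c_0>0$,
$$c_0(z-z_*)^2\le\psi(z)-\psi(z_*)\le\tfrac12(z-z_*)^2\qquad(z\ge0).$$

Put $\mu=\tanh z_*$. The functions $\log(1\pm\tanh z)$ are $2$-Lipschitz. Given $z$, the law of the terminals is therefore at most $e^{2\ell|z-z_*|}Q_+$. Substituting $s=\ell(z-z_*)$ and using $t=\ell^2$, we get
$$\mathbf E\big[e^{2\ell|z-z_*|}\,\big|\,z\ge0\big]\le\frac{\int_{\mathbb R}e^{2|s|-c_0s^2}\,ds}{\int_0^\infty e^{-s^2/2}\,ds}=:C .$$
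The case $z\le0$ is symmetric, with $Q_-$ in place of $Q_+$. $\square$

### A.2 THE PROOF OF LEMMA 4.4

Call the edges of $\mathcal M$ and the unmatched vertices *blocks*. Negating all spins of a block preserves $f$. Let $\mathcal Z$ be the set of zeros of $f$ within distance $6$ of $x^\circ$.

**Terms joining two blocks.** Fix blocks $I\ne I'$. Starting from $x^\circ$, resample the spins of $I\cup I'$ uniformly. This changes $f$ by $0$, $\pm2$ or $\pm4$. At $x^\circ$ there are $M\ge4$ matching edges of each sign. So we can restore $f=0$ by flipping one endpoint in each of at most two other matching edges. Choose these flips as a function of the change in $f$ alone.

The resulting random point $x$ lies in $\mathcal Z$. Its law is invariant under negating $I$ and under negating $I'$. For $i\in I$ and $j\in I'$, the product $x_ix_j$ is therefore orthogonal to every monomial that has even degree in $I$ or in $I'$. The remaining monomials of degree at most two are $x_{i'}x_{j'}$ with $i'\in I$ and $j'\in I'$, and these are orthonormal. Hence $g_{ij}=\mathbf E[x_ix_jg(x)]$, and $|g_{ij}|\le\eta$. Removing all such terms leaves a polynomial $g'$ with $|g'|\le n^2\eta$ on $\mathcal Z$.

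**Linear terms.** Repeat the argument with a single block $I$. The only monomials of $g'$ with odd degree in $I$ are the $x_i$ with $i\in I$. So $g_i=\mathbf E[x_ig'(x)]$, and $|g_i|\le n^2\eta$. Removing the linear terms leaves
$$g''=g_\emptyset+\sum_{e\in\mathcal M}g_ex_e,\qquad|g''|\le2n^3\eta\ \text{ on }\mathcal Z .$$

**Matching terms.** Suppose that $e$ and $e'$ have opposite signs at $x^\circ$. Flipping one endpoint of each stays in $\mathcal Z$ and changes $g''$ by $\pm2(g_e-g_{e'})$. So $|g_e-g_{e'}|\le2n^3\eta$. Consequently, every $g_e$ is within $4n^3\eta$ of $g_{e_0}$. Evaluating $g''$ at $x^\circ$ now gives $|g_\emptyset|=O(n^4\eta)$. Summing these bounds proves the lemma. $\square$

## B PROOF OF COROLLARY 1.5

The parameter set is a box, and its width is at most $\Delta\beta+1$.

Suppose that $(\Delta-1)\tanh\beta<1$. In this regime the partition function has a fully polynomial approximation scheme, for couplings of either sign and arbitrary fields (Zhang et al., 2011, using the method of Weitz, 2006). Fixing a spin only changes the fields of its neighbors. So we can sample the spins one at a time, to any inverse-polynomial accuracy, and Proposition 3.1 applies.

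Suppose that $(\Delta-1)\tanh\beta>1$. We may take $\beta$ rational. Apply Lemma 9 of Cai et al. (2016), with their Definitions 6 and 7 and error parameter $1/2$, to the zero-field model with couplings $-\beta$. It gives efficiently approximable constants $-1<\mu_-<\mu_+<1$ with the following property. For every $\ell$, one can draw in time $\mathrm{poly}(\ell)$ a bipartite graph of maximum degree $\Delta$ that has $\ell$ terminals of degree at most $\Delta-1$ on one side. With probability at least $3/4$:

- its configurations split into two phases, each of probability at least $1/4$;
- given phase $\pm$, the law of these terminals is pointwise within a factor $1\pm\frac12$ of the law of independent signs of mean $\mu_\pm$.

The model is invariant under negation. As $\ell\to\infty$, the average terminal spin concentrates on $\{\mu_-,\mu_+\}$, with constant probability near each value. So this set is symmetric, and $\mu_-=-\mu_+$.

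Negating the other side of the graph gives a zero-field ferromagnet $\nu$ that satisfies the conclusion of Lemma 4.1 with $\mu=\mu_+$. By Theorem 7 of Guo & Jerrum (2017), $\nu$ can be sampled to error $\zeta$ in time $\mathrm{poly}(\ell,\log(1/\zeta))$.

Sections 4.1 and 4.4 use only these properties of $\nu$, together with its symmetry, polynomial size and bounded width. They give each terminal at most one new edge or field, of size $o(1)$. The resulting model therefore belongs to the required class, on a graph that does not depend on $s$.

We stop the reduction if it exceeds a polynomial time bound, as it might with a bad gadget. It then finds $s$ with probability at least $\frac34(0.9-o(1))>0.6$. Independent repetition completes the proof. $\square$
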